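\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Ex}{\mathbb E}
\newcommand{\Op}{\mathcal O_{pr}}
\newcommand{\op}{o_{pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Posterior contraction in overfitted factor models via a deterministic shrinkage inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models are often fitted with more factors than the data require, leaving a shrinkage prior to deal with the excess. The \texttt{EigenBayes} procedure of \citet{md} does this in closed form. Their main theorem states that the estimate and the posterior of the covariance matrix converge at relative rate $(\log n/n)^{1/2}$ when $H=\mathcal O(n^{2/5})$ factors are fitted to $n$ observations. Its proof relies on eigenvalue rigidity, eigenvalue sticking and perturbation bounds for singular subspaces. We give a proof of about one page that uses none of these. The inequality $(1+x)^2\ge 4x$ bounds the distance from the estimate to the sample covariance matrix, and the rest is a moment calculation. The proof removes the logarithm, allows unequal error variances, and covers the recommended choice $H=\lfloor\sqrt p\rfloor$ for $p$ outcomes. Separate short arguments give the accompanying central limit and Bernstein--von Mises theorems, and contraction with no growth condition on $H$.
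\end{abstract}

\section{Introduction}

A covariance matrix of large dimension $p$ is commonly estimated by attributing the dependence among the outcomes to a small number $k$ of latent variables. The Gaussian factor model takes
\begin{equation}\label{eq:model}
y_i=\Lambda\eta_i+\epsilon_i,\qquad \eta_i\sim N_k(0,I_k),\qquad \epsilon_i\sim N_p(0,\Sigma),\qquad (i=1,\dots,n),
\end{equation}
with all $\eta_i$ and $\epsilon_i$ independent and $\Sigma$ diagonal. The targets of inference are $L=\Lambda\Lambda^\top$ and the covariance $\Theta=L+\Sigma$. Since $k$ is unknown, one often fits a conservative number $H\ge k$ of factors.

The effect of this choice on principal components has been studied at length. \citet{poet} observed numerically that covariance estimation tolerates extra factors, and \citet{onatski} approximated the squared error of the common component under a misspecified rank. \citet{bc} control the error in individual entries by rescaling the sample eigenvectors. \citet{liao} describe a fixed number of extra components using local laws from random matrix theory. For known $k$, \citet{bn} simplified the classical theory by working with matrix norms. These papers do not treat posterior distributions.

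The closest work to ours is \citet{md}. Building on \citet{fable}, who run conjugate Bayesian regressions on spectral estimates of the factors, they introduce \texttt{EigenBayes}, in which each loading has its own empirical Bayes prior variance. Their Theorem~1 gives consistency and posterior contraction for $H=\mathcal O(n^{2/5})$. Their proof, the only one we know of, compares the estimate with the principal component estimate of rank $k$. It needs a uniform upper bound on the prior variances of the extra components, which comes from the rigidity and sticking theorems of \citet{b14,b16}. It also needs a uniform lower bound on the other prior variances, a perturbation bound for the leading singular subspace, and uniform consistency of the residual variances. Eleven auxiliary lemmas are involved.

We compare the estimate with the sample covariance matrix instead, and all four steps become unnecessary. The prior scale of an outcome is proportional to its estimated signal, and this signal cancels exactly from a bound on the shrinkage bias. The result is a deterministic inequality, from which the theorem follows by taking expectations. The only input from random matrix theory is the textbook bound on the norm of a Gaussian matrix. From \citet{fable} and \citet{md} we keep the representation of a posterior draw as its mean plus Gaussian noise.

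Sections~\ref{sec:method} and~\ref{sec:theory} recall the procedure and state the results. The main theorem is Theorem~\ref{thm:main}, and it rests only on Proposition~\ref{prop:key} and Corollary~\ref{cor:key}. Theorems~\ref{thm:clt}--\ref{thm:all} are complements.

\section{Method}\label{sec:method}

\subsection{Notation}
The $j$-th row and $l$-th column of a matrix $X$ are $x_j$ and $x^{(l)}$, its singular values are $s_1(X)\ge s_2(X)\ge\cdots$, and its spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. The symbol $\lesssim$ denotes inequality for large $n$, up to a constant that does not depend on $n$, $p$, $H$ or on row and column indices. We write $\Pi$ for the posterior. The symbols $\Ex$, $\Op$ and $\op$ refer to the joint law of the data and one posterior draw.

\subsection{General methodology}
We recall the construction of \citet{md}. Stack the observations as $Y=M\Lambda^\top+E\in\mathbb R^{n\times p}$, where $M$ and $E$ have rows $\eta_i$ and $\epsilon_i$. Let $S=Y^\top Y/n$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For $H<\min(n,p)$, let $U$ and $V$ contain the leading $H$ left and right singular vectors of $Y$. The principal component loadings are
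\[
X=Y^\top U/\sqrt n=V\diag(\sqrt{\mu_1},\dots,\sqrt{\mu_H}).
\]
Each column $y^{(j)}$ is regressed on $\sqrt n\,U$. Its error variance $\tilde\sigma_j^2$ has prior $IG(\nu/2,\nu s^2/2)$, and its $l$-th coefficient has prior $N(0,\tilde\sigma_j^2\hat\tau_j^2\hat\psi_l^2)$. The shrinkage factors are
\[
b_{jl}=\frac{n\hat\tau_j^2\hat\psi_l^2}{1+n\hat\tau_j^2\hat\psi_l^2},\qquad B_j=\diag(b_{j1},\dots,b_{jH}),
\]
so that $B_j$ is the matrix $n\Psi_{n,j}^{-1}$ of \citet{md}. The point estimates are
\begin{equation}\label{eq:point}
\hat\lambda_j=B_jx_j,\qquad
\delta_j^2=\frac{\nu s^2+\|(I_n-UB_jU^\top)y^{(j)}\|^2}{\nu+n-2},\qquad (j=1,\dots,p).
\end{equation}
A draw from their normal-inverse gamma posterior, with inflation factor $\rho$, can be written as
\begin{equation}\label{eq:draw}
\tilde\sigma_j^2=\frac{(\nu+n-2)\delta_j^2}{\chi_j},\qquad
\tilde\lambda_j=\hat\lambda_j+z_j,\qquad
z_j=\frac{\rho\tilde\sigma_j}{\sqrt n}B_j^{1/2}\xi_j,
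\end{equation}
where the $\chi_j\sim\chi^2_{\nu+n}$ and $\xi_j\sim N_H(0,I_H)$ are independent of each other and of the data. Let $\hat\Lambda$, $\tilde\Lambda$ and $Z$ have rows $\hat\lambda_j$, $\tilde\lambda_j$ and $z_j$, and put $\hat\Sigma=\diag(\delta_j^2)$ and $\tilde\Sigma=\diag(\tilde\sigma_j^2)$. The estimates and posterior draws of $L$ and $\Theta$ are
\[
\hat L=\hat\Lambda\hat\Lambda^\top,\qquad \hat\Theta=\hat L+\hat\Sigma,\qquad
\tilde L=\tilde\Lambda\tilde\Lambda^\top,\qquad \tilde\Theta=\tilde L+\tilde\Sigma .
\]

\subsection{Hyperparameter selection}
For a constant $c_\sigma>0$, define
\[
a_l=\mu_l-\mu_{H+1},\quad a_+=\sum_{l=1}^Ha_l,\quad r_j=\sum_{l=1}^Ha_lv_{jl}^2,\quad
\hat\sigma_j^2=\max\Big\{\frac{\|(I_n-UU^\top)y^{(j)}\|^2}{n-H},\,c_\sigma\Big\}.
\]
The choices in equation (12) of \citet{md} are $\hat\psi_l^2=Ha_l/a_+$ and $\hat\tau_j^2=r_j/(H\hat\sigma_j^2)$. Therefore
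\begin{equation}\label{eq:b}
b_{jl}=\frac{t_ja_l}{1+t_ja_l},\qquad t_j=\frac{nr_j}{a_+\hat\sigma_j^2}.
\end{equation}
Let $W$ have entries $w_{jl}=(1-b_{jl})v_{jl}$. It is the part of $V$ that shrinkage removes. Since $0\le b_{jl}\le1$,
\begin{equation}\label{eq:w}
x^{(l)}-\hat\lambda^{(l)}=\sqrt{\mu_l}\,w^{(l)},\qquad \|w^{(l)}\|\le1,\qquad
\|\hat\lambda^{(l)}\|\le\|x^{(l)}\|=\sqrt{\mu_l}.
\end{equation}

\section{Theoretical Support}\label{sec:theory}

We work under the conditions of \citet{md}. Throughout, $k$, $\nu$, $s^2$, $c_\sigma$ and $\rho$ are fixed and positive, and $H$ is a deterministic upper bound on the rank, with $k\le H<\min(n,p)$.

\begin{assumption}\label{a:model}
Model \eqref{eq:model} holds with loadings $\Lambda_0$, whose rows are $\lambda_{0j}$, and a positive definite diagonal error covariance $\Sigma_0$. Write $L_0=\Lambda_0\Lambda_0^\top$ and $\Theta_0=L_0+\Sigma_0=(\theta_{0jj'})$.
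\end{assumption}
\begin{assumption}\label{a:dim}
The ratio $p/n$ tends to a limit $c\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a:load}
All $k$ singular values of $\Lambda_0$ are of exact order $\sqrt p$. Its entries are uniformly bounded, and its row norms are uniformly bounded away from zero.
\end{assumption}
\begin{assumption}\label{a:noise}
$\Sigma_0=\sigma_0^2I_p$ for a constant $\sigma_0^2$.
\end{assumption}

We begin with two deterministic bounds. They require only $\mu_H>\mu_{H+1}$, which holds almost surely under Assumption~\ref{a:model}. All proofs are in the supplementary material.

\begin{proposition}\label{prop:key}
Let $\kappa=(\tr S+pc_\sigma)/\sqrt n$. For every data matrix with $\mu_H>\mu_{H+1}$,
\[
\sum_{l=1}^Ha_l^2\|w^{(l)}\|^2\le\frac{\kappa^2}{4}.
\]
\end{proposition}

Thus a component with a large eigenvalue is barely shrunk. A component with a small eigenvalue contributes little to $\hat L$, however much it is shrunk. The next bound combines the two observations.

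\begin{corollary}\label{cor:key}
For every data matrix with $\mu_H>\mu_{H+1}$ and every $k\le H$,
\[
\|\hat L-S\|\le\sqrt k\,\kappa+(2H+1)\mu_{k+1}.
\]
\end{corollary}

Under the model, $\kappa$ and $\|S-L_0\|$ are at most of order $\sqrt n$ and $\mu_{k+1}$ is of order one, whereas $\|L_0\|$ is of order $n$. This leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:model}--\ref{a:noise} hold and let $H=\mathcal O(\sqrt n)$. Then each of
\[
\frac{\|\hat L-L_0\|}{\|L_0\|},\qquad \frac{\|\hat\Theta-\Theta_0\|}{\|\Theta_0\|},\qquad
\frac{\|\tilde L-L_0\|}{\|L_0\|},\qquad \frac{\|\tilde\Theta-\Theta_0\|}{\|\Theta_0\|}
\]
has expectation $\mathcal O(n^{-1/2})$. Consequently, for every sequence $m_n\to\infty$, the first two ratios are at most $m_n/\sqrt n$ with probability $1-o(1)$, and
\[
\Ex\,\Pi\Big(\frac{\|\tilde L-L_0\|}{\|L_0\|}\ge\frac{m_n}{\sqrt n}\Big)\to0,\qquad
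\Ex\,\Pi\Big(\frac{\|\tilde\Theta-\Theta_0\|}{\|\Theta_0\|}\ge\frac{m_n}{\sqrt n}\Big)\to0 .
\]
\end{theorem}

Theorem~1 of \citet{md} is the case $H=\mathcal O(n^{2/5})$ and $m_n=\sqrt{\log n}$. The present range includes $H=\lfloor\sqrt p\rfloor$, which they use in practice and which their theory does not cover.

\begin{remark}
The proof uses Assumptions \ref{a:load} and \ref{a:noise} only through $\max_j\theta_{0jj}\lesssim1$ and $\|L_0\|\gtrsim p$. The error variances may therefore differ, rows of $\Lambda_0$ may vanish, and all factors but one may be weak.
\end{remark}

\begin{remark}
The contraction statements remain true when $\rho$ is computed from the data and is bounded in probability. It suffices to apply the proof on the event $\{\rho\le\rho_0\}$ and then let $\rho_0\to\infty$.
\end{remark}

We turn to individual entries of the covariance. The next two results are Theorems~2 and~3 of \citet{md}, extended from $H=\mathcal O(n^{2/5})$ to $H=\mathcal O(\sqrt n)$. The second is stated with the centring and scaling used in their proof.

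\begin{theorem}\label{thm:clt}
Under the conditions of Theorem \ref{thm:main}, for fixed $j$ and $j'$, we have $\sqrt n(\hat\theta_{jj'}-\theta_{0jj'})/\omega_{jj'}\Rightarrow N(0,1)$, where
\[
\omega_{jj'}^2=\begin{cases}
\sigma_0^2(\|\lambda_{0j}\|^2+\|\lambda_{0j'}\|^2)+(\lambda_{0j}^\top\lambda_{0j'})^2+\|\lambda_{0j}\|^2\|\lambda_{0j'}\|^2,&j\ne j',\\
2(\sigma_0^2+\|\lambda_{0j}\|^2)^2,&j=j'.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:bvm}
Under the conditions of Theorem \ref{thm:main}, for fixed $j$ and $j'$,
\[
\sup_{x\in\mathbb R}\Big|\Pi\Big\{\frac{\sqrt n(\tilde\theta_{jj'}-\hat\theta_{jj'})}{T_{jj'}}\le x\Big\}-\Phi(x)\Big|=\op(1),
\]
where $\Phi$ is the standard normal distribution function and
\[
T_{jj'}^2=\begin{cases}
\rho^2\sigma_0^2(\|\lambda_{0j}\|^2+\|\lambda_{0j'}\|^2),&j\ne j',\\
2\sigma_0^4+4\rho^2\sigma_0^2\|\lambda_{0j}\|^2,&j=j'.
\end{cases}
\]
\end{theorem}

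The original proof of the central limit theorem removes one or two columns of $Y$ at a time. We use instead the rotational invariance of spherical Gaussian noise, a standard device for spiked models \citep{paul}. Estimating the factors produces an error matrix of small rank and bounded norm, and invariance spreads this error over the $p$ coordinates.

Finally, one more matrix inequality removes the growth condition on $H$ from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:all}
Let Assumption \ref{a:model} hold with $\max_j\theta_{0jj}\lesssim1$. For every $k\le H<\min(n,p)$,
\[
\Ex\big(\|\hat L-L_0\|_F+\|\hat\Theta-\Theta_0\|_F+\|\tilde L-L_0\|_F+\|\tilde\Theta-\Theta_0\|_F\big)\lesssim\frac{p}{\sqrt n}+\sqrt p .
\]
\end{theorem}

\section{Discussion}

Contraction of \texttt{EigenBayes} in relative norm does not depend on rank adaptation. It holds because the leading components are shrunk very little and the others are small on the scale of $\|L_0\|$. Proposition~1 of \citet{md}, which gives a rate of decay for the superfluous prior variances, carries separate information. We neither use nor reprove that rate.

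The sample covariance matrix attains the rate in Theorem~\ref{thm:main} as well. An explanation of the gains that \citet{md} find in simulations will therefore need sharp constants, weaker factors or a different loss. It would also be useful to extend Theorems~\ref{thm:clt} and~\ref{thm:bvm} to unequal error variances, where the invariance argument no longer applies.

\newpage
\appendix
\section*{Supplementary material}
\section{Proof of the theoretical results}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:key}]
If $r_j>0$, then \eqref{eq:b} and $(1+x)^2\ge4x$ give
\[
\sum_{l=1}^Ha_l^2w_{jl}^2=\sum_{l=1}^H\frac{a_l^2v_{jl}^2}{(1+t_ja_l)^2}
\le\frac{1}{4t_j}\sum_{l=1}^Ha_lv_{jl}^2=\frac{r_j}{4t_j}=\frac{a_+\hat\sigma_j^2}{4n}.
\]
If $r_j=0$, the left side is zero. Now sum over $j$. We have $a_+\le\tr S$ and
\[
\sum_{j=1}^p\hat\sigma_j^2\le pc_\sigma+\frac{\|(I_n-UU^\top)Y\|_F^2}{n-H}\le pc_\sigma+\tr S,
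\]
because the fraction is the average of the $n-H$ smallest eigenvalues of $YY^\top$, and $\tr S$ is the average of all $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:key}]
Apply $\|xx^\top-yy^\top\|\le(\|x\|+\|y\|)\|x-y\|$ to corresponding columns of $X$ and $\hat\Lambda$. By \eqref{eq:w},
\[
\|XX^\top-\hat L\|\le2\sum_{l=1}^H\mu_l\|w^{(l)}\|
\le2\sum_{l=1}^ka_l\|w^{(l)}\|+2H\mu_{k+1}\le\sqrt k\,\kappa+2H\mu_{k+1}.
\]
The second step uses $\mu_l\le a_l+\mu_{k+1}$ for $l\le k$ and $\mu_l\le\mu_{k+1}$ for $l>k$. The third uses the Cauchy--Schwarz inequality and Proposition~\ref{prop:key}. Finally, $\|S-XX^\top\|=\mu_{H+1}\le\mu_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\|\Theta_0\|\ge\|L_0\|\gtrsim p\asymp n$, it suffices to show that the four numerators have expectation $\mathcal O(\sqrt n)$. The other claims then follow from Markov's inequality.

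\emph{The low-rank estimate.} The $y_{ij}$ are centred Gaussian variables with bounded variances. Hence each entry of $S$ has mean $\theta_{0jj'}=\mathcal O(1)$ and variance $\mathcal O(1/n)$, and
\begin{equation}\label{eq:S}
\Ex\kappa\lesssim\frac p{\sqrt n},\qquad
\Ex\|S-L_0\|_F\le\Ex\|S-\Theta_0\|_F+\|\Sigma_0\|_F\lesssim\frac p{\sqrt n}+\sqrt p .
\end{equation}
The norm of an $n\times p$ matrix of independent standard Gaussian variables exceeds $\sqrt n+\sqrt p+x$ with probability at most $2e^{-x^2/2}$, for $x\ge0$ \citep[Corollary 5.35]{vershynin}. As $Y-E$ has rank at most $k$,
\begin{equation}\label{eq:E}
\mu_{k+1}\le\|E\|^2/n,\qquad \Ex\|E\|^2/n\lesssim1 .
\end{equation}
Corollary~\ref{cor:key} now gives $\Ex\|\hat L-L_0\|\lesssim\sqrt n+H\lesssim\sqrt n$.

\emph{The residual variances.} Since $\|I_n-UB_jU^\top\|\le1$, \eqref{eq:point} gives $\delta_j^2\lesssim1+S_{jj}$. By \eqref{eq:draw}, $\Ex(\tilde\sigma_j^4\mid Y)=\delta_j^4(\nu+n-2)/(\nu+n-4)$. Thus $\Ex\delta_j^4\lesssim1$ and $\Ex\tilde\sigma_j^4\lesssim1$, so
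\begin{equation}\label{eq:Sigma}
\Ex\|\hat\Sigma-\Sigma_0\|_F+\Ex\|\tilde\Sigma-\Sigma_0\|_F\lesssim\sqrt p .
\end{equation}

\emph{The posterior draw.} We have $\tilde L-\hat L=\hat\Lambda Z^\top+Z\hat\Lambda^\top+ZZ^\top$. Given $Y$ and $\tilde\Sigma$, the entries $z_{jl}$ are independent and centred, with variances at most $\rho^2\tilde\sigma_j^2/n$. Also $\|\hat\lambda_j\|^2\le\|x_j\|^2\le S_{jj}$. Therefore
\begin{equation}\label{eq:Z}
\Ex\|\hat\Lambda Z^\top\|_F^2\le\frac{\rho^2}n\sum_{j,j'}\Ex(S_{jj}\tilde\sigma_{j'}^2)\lesssim\frac{p^2}n,
\qquad \Ex\|ZZ^\top\|\le\Ex\|Z\|_F^2\lesssim\frac{pH}n .
\end{equation}
Hence $\Ex\|\tilde L-\hat L\|\lesssim\sqrt n+H\lesssim\sqrt n$. The triangle inequality completes the proof.
\end{proof}

The proof of the main theorem ends here. The next two proofs use Lemma~\ref{lem:row} below and the averages
\[
\ell_{jj'}=\frac1n\sum_{i=1}^n(y_{ij}y_{ij'}-\epsilon_{ij}\epsilon_{ij'})=\lambda_{0j}^\top\lambda_{0j'}+\Op(n^{-1/2}).
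\]

\begin{proof}[Proof of Theorem \ref{thm:clt}]
For $j\ne j'$, Lemma~\ref{lem:row} gives $\hat\theta_{jj'}=x_j^\top B_jB_{j'}x_{j'}=\ell_{jj'}+\op(n^{-1/2})$. The $i$-th summand of $\ell_{jj'}$ is
\[
(\lambda_{0j}^\top\eta_i)(\lambda_{0j'}^\top\eta_i)+(\lambda_{0j}^\top\eta_i)\epsilon_{ij'}+(\lambda_{0j'}^\top\eta_i)\epsilon_{ij}.
\]
It has mean $\theta_{0jj'}$. Its three terms are uncorrelated, and their variances add up to $\omega_{jj'}^2$.

For $j=j'$, expand the square in \eqref{eq:point} and apply Lemma~\ref{lem:row}:
\begin{equation}\label{eq:delta}
\delta_j^2=S_{jj}-2x_j^\top B_jx_j+x_j^\top B_j^2x_j+\Op(n^{-1})=S_{jj}-\ell_{jj}+\op(n^{-1/2}).
\end{equation}
So $\hat\theta_{jj}=x_j^\top B_j^2x_j+\delta_j^2=S_{jj}+\op(n^{-1/2})$. The summands $y_{ij}^2$ of $S_{jj}$ have mean $\theta_{0jj}$ and variance $\omega_{jj}^2$.

In both cases the summands are independent and identically distributed, with bounded fourth moments and variance bounded away from zero. The theorems of Lyapunov and Slutsky give the result.
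\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
We expand the draw as in \citet{fable} and \citet{md}. Let $u,u'\in\{j,j'\}$. By \eqref{eq:delta} and \eqref{eq:draw}, both $\delta_u^2$ and $\tilde\sigma_u^2$ equal $\sigma_0^2+\op(1)$. Lemma~\ref{lem:row} gives
\[
\hat\lambda_u^\top B_{u'}\hat\lambda_u=\|\lambda_{0u}\|^2+\op(1),\qquad
\Ex(\xi_u^\top B_u\xi_u\mid Y)=\tr B_u=\op(\sqrt n).
\]
The second relation implies $\sqrt n\|z_u\|^2=\op(1)$. Put $\zeta_n=\sqrt n\{(\nu+n-2)/\chi_j-1\}$, so that $\zeta_n\Rightarrow N(0,2)$. Then
\[
\sqrt n(\tilde\theta_{jj'}-\hat\theta_{jj'})
=\rho\sigma_0\big(\hat\lambda_j^\top B_{j'}^{1/2}\xi_{j'}+\hat\lambda_{j'}^\top B_j^{1/2}\xi_j\big)
+\mathbf 1(j=j')\,\sigma_0^2\zeta_n+R_n,\qquad R_n=\op(1).
\]
Given $Y$, the first term is a centred Gaussian variable independent of $\zeta_n$. Its variance is $T_{jj'}^2-2\sigma_0^4\mathbf 1(j=j')+\op(1)$. The law of $\zeta_n$ does not depend on $Y$, and Markov's inequality gives $\Pi(|R_n|>\varepsilon)=\op(1)$ for every $\varepsilon>0$. Since $T_{jj'}$ is bounded away from zero, the posterior law of $\sqrt n(\tilde\theta_{jj'}-\hat\theta_{jj'})/T_{jj'}$ converges weakly to $N(0,1)$ in probability. The distribution functions converge uniformly because $\Phi$ is continuous.
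\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $D=\diag(\mu_1,\dots,\mu_H)$ and $G=X-\hat\Lambda=WD^{1/2}$. By Proposition~\ref{prop:key} and \eqref{eq:w},
\[
\alpha:=\|GX^\top\|_F=\|WD\|_F\le\kappa/2+\sqrt H\mu_{H+1}.
\]
We first show that $\|GG^\top\|_F\le2\alpha$. This step is an elementary relative of Macaev's theorem on triangular truncation in Schatten classes \citep[see][]{gk}, which we do not need to invoke.

The matrices $N=G^\top G$ and $K=G^\top\diag(t_1,\dots,t_p)G$ are positive semidefinite. Since $x_{jm}=(1+t_ja_m)g_{jm}$, computing $G^\top X$ in two ways gives
\begin{equation}\label{eq:NK}
N_{lm}+a_mK_{lm}=\sqrt{\mu_l\mu_m}\,(W^\top V)_{lm}.
\end{equation}
Let $\phi_{lm}=\min(1,a_l/a_m)$. Then $\phi_{lm}+\phi_{ml}\ge1$ and $\phi_{lm}\le\min(1,\mu_l/\mu_m)\le\sqrt{\mu_l/\mu_m}$. Moreover,
\[
\sum_{l,m}\phi_{lm}a_mN_{lm}K_{lm}=\int_0^\infty\sum_{l,m:\,a_l>x,\ a_m>x}N_{lm}K_{lm}\,dx\ge0,
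\]
because the integrand is the trace of a product of two positive semidefinite matrices. Multiplying \eqref{eq:NK} by $\phi_{lm}N_{lm}$ and summing, we obtain
\[
\tfrac12\|N\|_F^2\le\sum_{l,m}|N_{lm}|\,\mu_l\,|(W^\top V)_{lm}|\le\|N\|_F\|DW^\top V\|_F\le\alpha\|N\|_F .
\]
Thus $\|GG^\top\|_F=\|N\|_F\le2\alpha$. As $XX^\top-\hat L=GX^\top+XG^\top-GG^\top$, it follows that $\|XX^\top-\hat L\|_F\le4\alpha$.

Since $L_0$ has rank at most $k$, the Eckart--Young theorem gives $\sum_{l>k}\mu_l^2\le\|S-L_0\|_F^2$. This sum is at least $\|S-XX^\top\|_F^2$. It is also at least $(H+1-k)\mu_{H+1}^2\ge H\mu_{H+1}^2/k$. Hence
\[
\|\hat L-L_0\|_F\le2\kappa+(2+4\sqrt k)\|S-L_0\|_F .
\]
The bounds \eqref{eq:S}, \eqref{eq:Sigma} and \eqref{eq:Z} hold under the present hypotheses, so only $\|ZZ^\top\|_F$ remains. Conditioning on $Y$ and $\tilde\Sigma$ gives $\Ex(z_j^\top z_{j'})^2\lesssim H/n^2$ for $j\ne j'$, and $\Ex\|z_j\|^4\lesssim H^2/n^2$. Therefore $\Ex\|ZZ^\top\|_F^2\lesssim(p^2H+pH^2)/n^2\le2p^2/n$.
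\end{proof}

\subsection{Auxiliary lemmas}

These lemmas serve only Theorems~\ref{thm:clt} and~\ref{thm:bvm}. Let $P_0$ be the orthogonal projection onto the column space of $M$. For $h\ge k$, let $P_h$ be the projection onto the span of the leading $h$ left singular vectors of $Y$, which is almost surely unique.

\begin{lemma}\label{lem:inv}
Let Assumptions \ref{a:model}--\ref{a:noise} hold, let $k\le h<\min(n,p)$, and put $\Delta=Y^\top(P_h-P_0)Y/n$. Then $\Ex|\Delta_{jj'}|\lesssim h/n$ for all $j$ and $j'$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
The matrix $\Delta$ has rank at most $2h$. Also, $n\Delta=E^\top(I_n-P_0)E-Y^\top(I_n-P_h)Y$ is a difference of positive semidefinite matrices, each of norm at most $\|E\|^2$ by \eqref{eq:E}. So $\|\Delta\|\le\|E\|^2/n$, and $\Gamma=\Ex\{(\Delta^2)^{1/2}\}$ satisfies $\|\Gamma\|\lesssim1$ and $\tr\Gamma\lesssim h$. The spectral decomposition of $\Delta$ gives $2\,\Ex|\Delta_{jj'}|\le\Gamma_{jj}+\Gamma_{j'j'}$, so it suffices to bound the diagonal of $\Gamma$.

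Let $Q$ be orthogonal with $Q\Lambda_0=\Lambda_0$. Replacing $E$ by $EQ^\top$ preserves the law of $(M,E)$. It turns $Y$ into $YQ^\top$ and leaves $P_0$ and $P_h$ unchanged. Hence $Q\Gamma Q^\top=\Gamma$. It follows that $q^\top\Gamma q$ has the same value for all unit vectors $q$ orthogonal to the columns of $\Lambda_0$. This value is at most $\tr\Gamma/(p-k)\lesssim h/n$.

Write the $j$-th coordinate vector as $q_1+q_2$, with $q_1$ in the column space of $\Lambda_0$ and $q_2$ orthogonal to it. By Assumption~\ref{a:load}, $\|q_1\|^2=\lambda_{0j}^\top(\Lambda_0^\top\Lambda_0)^{-1}\lambda_{0j}\lesssim1/p$. Thus $\Gamma_{jj}\le2q_1^\top\Gamma q_1+2q_2^\top\Gamma q_2\lesssim h/n$.
\end{proof}

\begin{lemma}\label{lem:row}
Under the conditions of Theorem \ref{thm:main}, fix $j$ and $j'$, and let $u,u'\in\{j,j'\}$. Let $C$ be a product of one, two or three factors, each equal to $B_j$ or $B_{j'}$. Then
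\[
x_u^\top Cx_{u'}=\ell_{uu'}+\op(n^{-1/2}),\qquad \tr B_u=\op(\sqrt n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:row}]
We have $\sum_{l\le h}x_{ul}x_{u'l}=y^{(u)\top}P_hy^{(u')}/n$ for $k\le h\le H$. Since $(I_n-P_0)Y=(I_n-P_0)E$,
\[
y^{(u)\top}P_0y^{(u')}=n\ell_{uu'}+\epsilon^{(u)\top}P_0\epsilon^{(u')},
\]
where $\epsilon^{(u)}$ is the $u$-th column of $E$. The last term is $\Op(1)$, because $\Ex\|P_0\epsilon^{(u)}\|^2=k\sigma_0^2$. Lemma~\ref{lem:inv} with $h=k$ and $h=H$ therefore gives
\begin{equation}\label{eq:split}
\sum_{l\le k}x_{ul}x_{u'l}=\ell_{uu'}+\Op(1/n),\qquad \sum_{k<l\le H}x_{ul}^2=\Op(H/n).
\end{equation}
As $H=\mathcal O(\sqrt n)$, both claims follow from \eqref{eq:split} and the Cauchy--Schwarz inequality once we show that
\begin{equation}\label{eq:weights}
\max_{l\le k}(1-b_{ul})=\Op(1/n),\qquad \max_{k<l\le H}b_{ul}=\op(1).
\end{equation}

By Weyl's inequality and \eqref{eq:S}, $\mu_k\ge s_k^2(\Lambda_0)-\Op(\sqrt n)$, while $\mu_{H+1}=\Op(1)$ by \eqref{eq:E}. So, with probability $1-o(1)$, we have $a_l\ge\mu_l/2\gtrsim n$ for all $l\le k$. On this event,
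\[
\frac12\sum_{l\le k}x_{ul}^2\le r_u\le S_{uu},\qquad a_k\le a_+\le\tr S,\qquad
c_\sigma\le\hat\sigma_u^2\le c_\sigma+\frac{nS_{uu}}{n-H}.
\]
By \eqref{eq:split}, $\sum_{l\le k}x_{ul}^2=\|\lambda_{0u}\|^2+\op(1)$, and $\|\lambda_{0u}\|$ is bounded away from zero. Hence $t_u$ and $1/t_u$ are both $\Op(1)$. For $l\le k$ we have $1-b_{ul}\le1/(t_ua_k)$, which proves the first part of \eqref{eq:weights}.

When $H=o(\sqrt n)$, and in particular in the range of \citet{md}, the trivial bound $b_{ul}\le1$ can replace the second part, and the proof is complete. In general, for $l>k$, Weyl's inequality for singular values gives
\[
b_{ul}\le t_u(\mu_{k+1}-\mu_{H+1})\le t_u\,\frac{s_1^2(E)-s_{H+k+1}^2(E)}n .
\]
Let $\gamma=\sigma_0^2(1+\sqrt c)^2$. The Gaussian tail bound stated before \eqref{eq:E} gives $s_1^2(E)/n\le\gamma+\op(1)$. The empirical distribution of the eigenvalues of $E^\top E/n$ converges weakly in probability to a law whose support has right endpoint $\gamma$ \citep{mp}. Since $H+k+1=o(p)$, this gives $s_{H+k+1}^2(E)/n\ge\gamma-\op(1)$, which proves the second part of \eqref{eq:weights}.
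\end{proof}

\end{document}
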